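\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ov}{\overline{v}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cl}{cl}
\newcommand{\II}{\mathrm{II}}

\title{Rigidity of subregularity and of the KL exponent 1/2 under quadratic perturbations}
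\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a tame (for instance, semialgebraic) lsc function $h$ on $\R^n$, this work determines when $q+h$ is a KL function of exponent $1/2$ for every quadratic $q$. This happens exactly when the graph of $\partial h$ lies in finitely many affine subspaces of dimension $n$; otherwise some $q$ forces an exponent of at least $2/3$. When that graph is closed, all the mappings $\partial(q+h)$ are subregular relative to their critical sets exactly when $\partial h$ is polyhedral, which is a converse of Robinson's theorem. For the indicator function of a closed tame set, either property holds exactly when the set is a finite union of polyhedra. For every other such set, some convex quadratic has a strict local minimizer with exponent at least $3/4$. Among compact connected analytic manifolds of positive dimension, only ellipsoids have worst-case exponent below $4/5$. The three thresholds are sharp.
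\end{abstract}

\section{Introduction}

For a nonsmooth nonconvex function, the linear convergence of descent methods is usually derived from the (metric) subregularity of the subdifferential or from the Kurdyka-{\L}ojasiewicz (KL) property of exponent $1/2$. Pan and Liu \cite{PL} proved that the first condition implies the second for a uniformly prox-regular function with separated stationary values. All their applications have the form $q+h$, where $q$ is quadratic and $h$ encodes a zero-norm constraint, and they get the subregularity from Robinson's theorem on polyhedral multifunctions \cite{Rob}. No condition on the data of $q$ is needed. The error bound of Luo and Tseng \cite{LT} for quadratic programs has the same feature, as does the exponent $1/2$ of Li and Pong \cite[Corollary 5.2]{LP} for finite minima of quadratic plus polyhedral functions. This suggests asking which functions $h$ admit such a guarantee for every quadratic $q$, and whether the two kinds of regularity single out the same functions.

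\medskip

Beyond the polyhedral setting, the results that we know treat one function or one family at a time. The error bound can fail for the nuclear norm \cite{ZS} and for the $\ell_{1,p}$-norm with $2<p<\infty$ \cite{ZZS}. The sharp exponent of quadratics on a sphere is $3/4$ by Gao et al.\ \cite{GLCY}; see Jiang and Li \cite{JL} for the ball, and Chen, Pan and Qi \cite{CPQ} for piecewise linear-quadratic functions on the sphere. There are also pointwise criteria \cite{LMY} and calculus rules \cite{LP,JO} for the exponent of a given function. To our knowledge, no earlier work recovers the structure of a general nonconvex $h$ from the exponents of the sums $q+h$.

\medskip

We answer the question for tame lsc functions. In Section \ref{sec31} we show that all $q+h$ have exponent $1/2$ if and only if $\gph\partial h$ is \emph{contained in} finitely many affine subspaces of dimension $n$. We also show that subregularity for all $q$ implies the exponent $1/2$ for all $q$. This needs no prox-regularity, although the implication is false for a single $q$. In Section \ref{sec32}, for a closed subdifferential graph, we prove that subregularity for all $q$ holds if and only if $\gph\partial h$ \emph{is} a finite union of polyhedra. One explicit singularity, a curved concave crease, accounts for the whole difference between the two classes. They therefore coincide when $h$ is also uniformly prox-regular.

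\medskip

The proofs are quantitative. If $h$ has an active stratum of codimension $c\ge1$ in its affine hull, then some $q+h$ has a strict local minimizer with exponent at least $1-\frac{1}{2c+2}$, and this is sharp for every $c$. For constraint sets, Section \ref{sec33} shows that the worst-case exponent never lies in $(\frac12,\frac34)\cup(\frac34,\frac45)$. It also gives a converse of the sphere theorem of \cite{GLCY,CPQ}: among compact connected analytic manifolds, the value $3/4$ characterizes ellipsoids.

\section{Notations and preliminaries}

A \emph{quadratic} is a polynomial of degree at most two, not necessarily convex. Polyhedra are closed and convex, and a multifunction is \emph{polyhedral} if its graph is a finite union of polyhedra. We write $\delta_C$ for the indicator function of $C$, and $V^\perp$ for the orthogonal complement of the direction space of an affine subspace $V$.

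Manifolds are embedded and have no boundary. For a connected analytic manifold $M\subseteq\R^n$, we denote by $T_xM$, $\nabla_M$ and $\II$ its tangent space, gradient and second fundamental form, and set
\[
 c(M):=\dim\aff M-\dim M .
\]
We call $M$ \emph{flat} if $c(M)=0$ and \emph{curved} otherwise. By the identity theorem, every nonempty open subset of $M$ has affine hull $\aff M$. If $M$ is curved, then $\II\neq0$ on a dense open subset.

\subsection{Subregularity and KL exponents}

For a proper lsc $f:\R^n\to\R\cup\{+\infty\}$, let $\widehat\partial f$, $\partial f$ and $\partial^Pf$ be the regular, limiting and proximal subdifferentials \cite{RW}, and let $\crit f:=(\partial f)^{-1}(0)$. By \cite[Corollaries 8.10 and 8.47]{RW}, the points $(x,f(x))$ with $x\in\dom\partial f$ are dense in $\gph f$, and each triple $(x,f(x),v)$ with $v\in\partial f(x)$ is a limit of such triples with proximal subgradients.

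\begin{definition}
The mapping $\partial f$ is subregular at $\ox\in\crit f$ if there is $\kappa>0$ with $\dist(x,\crit f)\le\kappa\dist(0,\partial f(x))$ for all $x$ near $\ox$. It is subregular relative to the critical set if this holds at every $\ox\in\crit f$.
\end{definition}

Robinson's theorem \cite[Proposition 1]{Rob} states that, for a polyhedral multifunction $\mathcal F$, there is $\kappa>0$ such that $\mathcal F^{-1}(w)\subseteq\mathcal F^{-1}(0)+\kappa\|w\|\mathbb B$ for all small $w$, where $\mathbb B$ is the unit ball. Hence, if $\partial h$ is polyhedral, then $\partial(q+h)=\nabla q+\partial h$ is subregular relative to the critical set for every quadratic $q$.

\begin{definition}
The function $f$ has KL exponent $\theta\in[0,1)$ at $\ox\in\dom\partial f$ if there are $\mu,\eta>0$ such that
\[
 \dist(0,\partial f(x))\ge\mu\,(f(x)-f(\ox))^\theta
\]
whenever $\|x-\ox\|<\eta$ and $0<f(x)-f(\ox)<\eta$. It is a KL function of exponent $\theta$ if this holds at every $\ox\in\dom\partial f$. The worst-case exponent of $h$ is
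\[
 \Theta(h):=\inf\big\{\theta\in[\tfrac12,1)\ |\ q+h\text{ is a KL function of exponent $\theta$ for every quadratic }q\big\},
\]
with $\inf\emptyset:=1$. For an integer $m\ge3$, we call $\ox\in\crit f$ $m$-degenerate if $\partial f$ is not subregular at $\ox$ and $f$ has no KL exponent smaller than $1-1/m$ at $\ox$.
\end{definition}

We need the following standard property of proximal points.

\begin{lemma}\label{prox}
Let $f$ be proper and lsc with $0\in\partial^Pf(\ox)$. There exist $\lambda>0$ and, for each $y$ near $\ox$, a point $x_y$ such that
\[
 \lambda^{-1}(y-x_y)\in\partial f(x_y),\qquad f(y)\ge f(x_y)+\tfrac1{2\lambda}\|x_y-y\|^2,
\]
and $(x_y,f(x_y))\to(\ox,f(\ox))$ as $y\to\ox$.
\end{lemma}
\begin{proof}
For small $\lambda$, the point $\ox$ is the unique minimizer of $f+\frac1{2\lambda}\|\cdot-\ox\|^2$ on some closed ball around $\ox$. Let $x_y$ minimize $f+\frac1{2\lambda}\|\cdot-y\|^2$ on this ball. Comparison with $\ox$, lower semicontinuity and uniqueness give the convergence. Comparison with $y$ gives the inequality, and Fermat's rule gives the inclusion.
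\end{proof}

\subsection{Tame functions and their active strata}

A set or function is \emph{tame} if it is definable in the o-minimal structure $\R_{\rm an,exp}$. This covers semialgebraic sets and functions, compact analytic manifolds, $\exp$, $\log$ and real powers. We use the following facts \cite{vdD,vdDM}.
\begin{itemize}
\item[(T1)] A tame set has a finite partition into connected tame analytic manifolds. The partition can be made compatible with finitely many tame sets, and such that a given tame function is analytic on each piece.
\item[(T2)] A nonempty tame set $A$ satisfies $\dim(\cl A\setminus A)<\dim A$. Tame maps do not increase dimension, and a tame set with $k$-dimensional fibers over a $d$-dimensional base has dimension $d+k$. A tame subset of a tame $d$-dimensional manifold has nonempty interior if its dimension is $d$, and is nowhere dense otherwise.
\end{itemize}

Unless stated otherwise, \emph{$h$ is from now on a proper lsc tame function on $\R^n$}, and $\Gamma:=\gph\partial h$, which is a tame set. By Bolte et al.\ \cite[Proposition 4 and Corollary 9]{BDLS} and (T1), $h$ has finitely many critical values, and $\dom h$ has a finite partition into connected tame analytic manifolds $M$, called \emph{strata}, such that $h|_M$ is analytic and
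\begin{equation}\label{proj}
 \Gamma\subseteq\bigcup_M\Lambda_M,\qquad
 \Lambda_M:=\{(x,v)\ |\ x\in M,\ v-\nabla_Mh(x)\perp T_xM\}.
\end{equation}
We fix such a partition; any refinement as in (T1) serves equally well. The sets $\Lambda_M$ are disjoint $n$-dimensional manifolds, and the projections $\Lambda_M\to M$ are open maps.

\begin{definition}
Let $\Gamma_M$ be the set of points of $\Lambda_M$ near which $\Gamma$ and $\Lambda_M$ coincide, and let $\Gamma^\circ:=\bigcup_M\Gamma_M$. The stratum $M$ is active if $\Gamma_M\ne\emptyset$.
\end{definition}

The set $\Gamma_M$ is open in both $\Lambda_M$ and $\Gamma$. In particular, the pairs $(x,v)$ with $v\in\partial^Ph(x)$ are dense in it. The next lemma is in essence due to Drusvyatskiy, Ioffe and Lewis \cite{DIL12,DIL16}; we prove the form that we use.

\begin{lemma}\label{active}
The following statements hold.
\begin{itemize}
\item[(i)] $\dim(\Gamma\setminus\Gamma^\circ)<n$. In particular, $M$ is active if $\dim\partial h(x)=n-\dim M$ on a nonempty open subset of $M$.
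\item[(ii)] For each $(x,v)\in\Gamma$ there are $(x^k,v^k)\in\Gamma^\circ$ with $(x^k,h(x^k),v^k)\to(x,h(x),v)$.
\item[(iii)] Let $(\ox,\ov)\in\Gamma_M$ and $f=q+h$, where $q$ is quadratic and $\nabla q(\ox)=-\ov$. Then the critical points of $f$ near $\ox$ lie in $M$, and $\dist(0,\partial f(x))=\|\nabla_Mf(x)\|$ for $x\in M$ near $\ox$.
\item[(iv)] If, in (iii), $\ov\in\partial^Ph(\ox)$ and $\ox$ is a strict local minimizer of $f|_M$, then $\ox$ is a strict local minimizer of $f$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A point of $(\Gamma\cap\Lambda_M)\setminus\Gamma_M$ is either a non-interior point of $\Gamma\cap\Lambda_M$ in $\Lambda_M$, or a point of $\cl\Lambda_{M'}\setminus\Lambda_{M'}$ for another stratum $M'$. Both claims follow from (T2).

(ii) We may assume that $v\in\partial^Ph(x)$. For $\epsilon>0$, consider the tame set of $(x',v')\in\Gamma$ with $(x',h(x'),v')$ within $\epsilon$ of $(x,h(x),v)$. By Lemma \ref{prox} for $h-\langle v,\cdot\rangle$, its image under $(x',v')\mapsto x'+\lambda(v'-v)$ contains a neighborhood of $x$. So it has dimension $n$, and it meets $\Gamma^\circ$ by (i).

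(iii) If $(x,w)\in\gph\partial f$ is near $(\ox,0)$, then $(x,w-\nabla q(x))\in\Gamma$ is near $(\ox,\ov)$, whence $x\in M$. For $x\in M$ near $\ox$, the pair $(x,\nabla_Mf(x)-\nabla q(x))\in\Lambda_M$ is near $(\ox,\ov)$, so it belongs to $\Gamma$. Thus $\nabla_Mf(x)\in\partial f(x)$, and by \eqref{proj} it has least norm.

(iv) By the proof of (iii), the points $x_y$ of Lemma \ref{prox} lie in $M$ for $y$ near $\ox$. Hence $f(y)\ge f(x_y)+\frac1{2\lambda}\|x_y-y\|^2>f(\ox)$ unless $y=x_y=\ox$.
\end{proof}

\section{Regularity of all quadratic perturbations}

In this section we characterize the functions $h$ for which every $q+h$ has one of the two regularity properties.

\subsection{The case that $h$ is lsc}\label{sec31}

Let $M$ have dimension $d\ge1$ and let $\ox\in M$. Take an affine map $z:\R^n\to\R^{d-1}$ with $z(\ox)=0$ whose restriction to $M$ is a submersion at $\ox$. Near $\ox$, the set $M\cap z^{-1}(0)$ is a regular analytic curve $\gamma(s)$ with $\gamma(0)=\ox$. We call $\gamma$ a \emph{section} of $M$ at $\ox$. The following lemma uses a Lyapunov--Schmidt reduction to pass from degeneracy along a section to degeneracy in $\R^n$.

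\begin{lemma}\label{lift}
Let $(\ox,\ov)\in\Gamma_M$, let $\gamma$ be a section of $M$ at $\ox$ defined by $z$, and let $m\ge3$. Suppose that $p_2,\dots,p_{m-1}$ are quadratic forms in $x-\ox$, that $q_0$ is a quadratic with $\nabla q_0(\ox)=-\ov$, and that, for some $\alpha>0$,
\[
 p_j(\gamma(s))=s^j+O(s^{j+1}),\qquad (q_0+h)(\gamma(s))=\alpha s^m+O(s^{m+1}).
\]
Then there are arbitrarily small $a_2,\dots,a_{m-1}$ and $\epsilon>0$ such that, for
\[
 q:=q_0+\sum_ja_jp_j+\frac1{2\epsilon}\|z\|^2,
\]
the point $\ox$ is an $m$-degenerate critical point of $f=q+h$. If $m$ is even and $\ov\in\partial^Ph(\ox)$, it is also a strict local minimizer of $f$.
\end{lemma}
\begin{proof}
Use analytic coordinates $(s,z)$ on $M$ in which $\gamma(s)=(s,0)$, and let $F(s,z,a)$ denote $q_0+h+\sum_ja_jp_j$ in these coordinates. For every $a$, this function and its gradient vanish at $(s,z)=0$. By the implicit function theorem, the equation $z+\epsilon\nabla_zF(s,z,a)=0$ has a unique small solution $z=\zeta(s,a,\epsilon)$, analytic near the origin. It vanishes when $s=0$ and when $\epsilon=0$. The function
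\[
 \varphi(s,a,\epsilon):=F(s,\zeta,a)+\frac\epsilon2\|\nabla_zF(s,\zeta,a)\|^2
\]
is analytic, is $O(s^2)$, and equals $F(s,0,a)$ when $\epsilon=0$. Its Taylor coefficients of $s^2,\dots,s^{m-1}$ vanish at $(a,\epsilon)=0$, and their Jacobian in $a$ at that point is triangular with unit diagonal. So for each small $\epsilon>0$ there is $a=O(\epsilon)$ with
\[
 \varphi(s,a,\epsilon)=\alpha's^m+O(s^{m+1}),\qquad\alpha'>0 .
\]

Fix such a pair, with $\epsilon$ so small that $G:=f|_M=F+\frac1{2\epsilon}\|z\|^2$ is strongly convex in $z$ near the origin, and drop $a,\epsilon$ from the notation. Then $\zeta(s)$ is the unique nearby critical point and minimizer of $G(s,\cdot)$, and
\[
 G(s,\zeta(s))=\varphi(s),\qquad\nabla G(s,\zeta(s))=(\varphi'(s),0).
\]
By Lemma \ref{active}(iii), $\ox$ is an isolated critical point of $f$. Let $x(s)$ be the point with coordinates $(s,\zeta(s))$. As $s\downarrow0$, the three quantities
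\[
 \dist(x(s),\crit f),\qquad f(x(s))-f(\ox),\qquad \dist(0,\partial f(x(s)))
\]
are positive and of exact orders $s$, $s^m$ and $s^{m-1}$. Hence $\ox$ is $m$-degenerate. If $m$ is even, the origin is a strict local minimizer of $G$, and Lemma \ref{active}(iv) applies.
\end{proof}

\begin{proposition}\label{lower}
Let $M$ be an active stratum of $h$.
\begin{itemize}
\item[(i)] If $c:=c(M)\ge1$, then for some quadratic $q$ the function $q+h$ has a $(2c+2)$-degenerate strict local minimizer. In particular, $\Theta(h)\ge1-\frac1{2c+2}$.
\item[(ii)] If $M$ is flat and $h|_M$ is not quadratic, then for some quadratic $q$ the function $q+h$ has a $3$-degenerate critical point.
\end{itemize}
\end{proposition}
\begin{proof}
(i) By Lemma \ref{twist} of the Appendix, at every point of a dense open subset of $M$ there is a section $\gamma$ with $\gamma'(0),\dots,\gamma^{(c+1)}(0)$ linearly independent. Choose $(\ox,\ov)\in\Gamma_M$ with $\ox$ in this subset and $\ov\in\partial^Ph(\ox)$. There are linear forms $\ell_1,\dots,\ell_{c+1}$ in $x-\ox$ with $\ell_i(\gamma(s))=s^i+O(s^{c+2})$. Their pairwise products provide quadratic forms $p_j$ with $p_j(\gamma(s))=s^j+O(s^{j+1})$ for $2\le j\le2c+2$.

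Along $\gamma$, the function $h(x)-h(\ox)-\langle\ov,x-\ox\rangle$ is $O(s^2)$. Adding a suitable combination of $p_2,\dots,p_{2c+2}$ turns it into $s^{2c+2}+O(s^{2c+3})$. This defines $q_0$, and Lemma \ref{lift} applies with $m=2c+2$.

(ii) The third derivative of $h|_M$ is nonzero on a dense open set. So there are $(\ox,\ov)\in\Gamma_M$ and $u\in T_{\ox}M$ with $D^3(h|_M)(\ox)(u,u,u)>0$. Take the section $\gamma(s)=\ox+su$ and a form $p_2$ with $p_2(\gamma(s))=s^2$. Let $q_0=-h(\ox)-\langle\ov,x-\ox\rangle-bp_2$, where $b$ is the coefficient of $s^2$ in $h(\gamma(s))$. Lemma \ref{lift} applies with $m=3$.
\end{proof}

\begin{theorem}\label{main}
For a proper lsc tame function $h$ on $\R^n$, the following are equivalent:
\begin{itemize}
\item[(i)] $q+h$ is a KL function of exponent $1/2$ for every quadratic $q$;
\item[(ii)] $\Theta(h)<2/3$;
\item[(iii)] every active stratum is flat, and $h$ is quadratic on it;
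\item[(iv)] $\gph\partial h$ is contained in a finite union of $n$-dimensional affine subspaces of $\R^{2n}$.
\end{itemize}
They all hold if $\partial(q+h)$ is subregular relative to the critical set for every quadratic $q$.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). By Proposition \ref{lower}, both (ii) and the subregularity assumption imply (iii).

(iii)$\Rightarrow$(i). Suppose that $f=q+h$ does not have exponent $1/2$ at $\ox$. Then there are $(x^k,v^k)\in\Gamma$ with $x^k\to\ox$, $f(x^k)\to f(\ox)$ and
\[
 k\|\nabla q(x^k)+v^k\|^2<f(x^k)-f(\ox).
\]
The inequality is strict. So by Lemma \ref{active}(ii), and after passing to a subsequence, we may assume that all $(x^k,v^k)$ lie in one set $\Gamma_M$. Let $g$ be the quadratic on $V=\aff M$ that extends $f|_M$. Then $\ox\in V$, $g(\ox)=f(\ox)$, and \eqref{proj} gives
\[
 k\|\nabla_Vg(x^k)\|^2<g(x^k)-g(\ox).
\]
Thus $\nabla_Vg(\ox)=0$. Diagonalizing the Hessian of $g$ now gives a constant $K$ with $|g-g(\ox)|\le K\|\nabla_Vg\|^2$ on $V$, a contradiction.

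(iii)$\Rightarrow$(iv). For each active $M$, the set $\Lambda_M$ lies in an $n$-dimensional affine subspace, and $\Gamma\subseteq\cl\Gamma^\circ$ by Lemma \ref{active}(ii).

(iv)$\Rightarrow$(iii). Let $M$ be active. Some nonempty open subset $O$ of the $n$-dimensional manifold $\Gamma_M$ lies in one of the affine subspaces, and is then open in it. The projection of $O$ to $\R^n$ is open both in $M$ and in an affine subspace, so $M$ is flat. Let $P$ be the orthogonal projection onto its direction space. The image of $O$ under $(x,v)\mapsto(x,Pv)$ is an open piece of the graph of $\nabla_Mh$, and is open in an affine subspace. So $h$ is quadratic on an open subset of $M$, and hence on $M$.
\end{proof}

\begin{remark}
The last assertion has no analogue for a single $q$. For an even $k\ge4$, let
\[
 f(x,y)=\min\{|x|,\ x^2+y^k\}\quad\text{on }\R^2 .
\]
For $x\ne0$, every subgradient has norm at least $\min\{1,2|x|\}$. So $\crit f=\{x=0\}$ is the set of global minimizers, and $\partial f$ is subregular relative to it. Also $f\ge x^2$ for $|x|\le1$. Along $x=2y^k$, however, $f$ has order $y^k$ and $\nabla f$ has order $y^{k-1}$, so no exponent below $1-1/k$ holds at the origin. Thus the converse of \cite[Corollary 3.1]{PL}, left open there, fails for locally Lipschitz semialgebraic functions. An earlier example, with infinitely many jumps, is \cite[Example 4.1]{LMY}.
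\end{remark}

\subsection{The case that $\partial h$ has a closed graph}\label{sec32}

The graph $\Gamma$ is closed when $h$ is convex, when $h$ is continuous relative to a closed domain, and when $h$ is the zero-norm. Theorem \ref{main} makes the pieces of $\Gamma$ flat, but their boundaries may still be curved. For a closed graph, this can only be caused by the following singularity.

\begin{definition}\label{crease}
The function $h$ has a curved concave crease at $\ox$ if there are an affine subspace $V\ni\ox$, quadratics $g$ and $p$, and a vector $u$ parallel to $V$ such that
\[
 h=g+\min\{0,p\}+\delta_V\ \text{ near }\ox,\qquad\nabla_Vp(\ox)\neq0,\qquad p(\ox+tu)=-t^2\ \ \forall t\in\R .
\]
\end{definition}

The \emph{cells} of a finite arrangement of hyperplanes are the nonempty sets obtained by prescribing the sign $+$, $0$ or $-$ of each defining affine function.

\begin{proposition}\label{dich}
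Suppose that $\Gamma$ is closed and that $h$ satisfies the conditions of Theorem \ref{main}. If $h$ has no curved concave crease, then $h$ is quadratic or identically $+\infty$ on each cell of some finite hyperplane arrangement, and $\partial h$ is polyhedral.
\end{proposition}
\begin{proof}
Each active stratum $M$ gives a pair consisting of $\aff M$ and the quadratic on $\aff M$ that extends $h|_M$. List the distinct pairs as $(V_j,q_j)$, and take gradients of $q_j$ within $V_j$. Let $P_j$ be the set of $x\in\dom h$ such that $\gph h$ and $\gph q_j$ coincide near $(x,h(x))$, and let $E_j:=\cl P_j$. The sets $P_j$ are tame and disjoint, and $P_j$ is open in $V_j$. Since $h$ is lsc, $\partial h(x)=\nabla q_j(x)+V_j^\perp$ for $x\in P_j$.

\medskip\noindent
{\bf Step 1: two properties of the sets $E_j$.} We claim that
\begin{gather}
 h(x)=\min\{q_j(x)\ |\ x\in E_j\},\quad\text{where }\min\emptyset=+\infty;\label{min}\\
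 q_j-q_k\text{ is constant on each connected tame analytic manifold }N\subseteq E_j\cap E_k.\label{const}
\end{gather}
Let $O$ be a nonempty relatively open subset of $\gph h$. Among the strata $M$ for which $\gph(h|_M)$ meets $O$, take one of largest dimension. By (T2), some point of $O\cap\gph(h|_M)$ lies outside the closures of the graphs over all other strata. Near that point $\gph h=\gph(h|_M)$, so $\partial h(x)=\nabla_Mh(x)+(T_xM)^\perp$ on an open subset of $M$. Hence $M$ is active, and the point lies over some $P_j$. This shows that each point of $\gph h$ belongs to some $\gph(q_j|_{E_j})$. Since $h\le q_j$ on $E_j$ by lower semicontinuity, \eqref{min} follows.

Because $\Gamma$ is closed, $\nabla q_j(x)\in\partial h(x)$ for all $x\in E_j$. Near each point $x$ of a dense open subset of $N$, the manifold $N$ lies in a single stratum. At such $x$, all elements of $\partial h(x)$ have the same projection onto $T_xN$ by \eqref{proj}. So $\nabla_N(q_j-q_k)=0$, which proves \eqref{const}.

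\medskip\noindent
{\bf Step 2: the conclusion holds if each $E_j$ is a finite union of polyhedra.} Choose an arrangement such that each $E_j$ is a union of cells. By \eqref{min} and \eqref{const}, on each cell $G$ meeting $\dom h$ we have $h=q_{j(G)}$ for some index with $G\subseteq E_{j(G)}$.

Fix a cell $F\subseteq\dom h$. If $G\subseteq\dom h$ is a cell with $F\subseteq\cl G$, then $q_{j(G)}-h$ is a nonnegative constant on $F$. Let $\mathcal G$ be the family of such cells for which the constant is zero. The tangent cone $K_G$ of $\cl G$ at $x\in F$ is polyhedral and independent of $x$, and
\[
 \widehat\partial h(x)=\{v\ |\ \langle\nabla q_{j(G)}(x)-v,u\rangle\ge0\ \ \forall u\in K_G,\ G\in\mathcal G\}\qquad(x\in F).
\]
Testing on generators of the cones gives finitely many linear inequalities in $(x,v)$. So $\cl(\gph\widehat\partial h)$ is a finite union of polyhedra. It equals $\Gamma$, because $\Gamma$ is closed.

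\medskip\noindent
{\bf Step 3: otherwise $h$ has a curved concave crease.} Among the $E_j$ that are not finite unions of polyhedra, take one with $\dim V_j$ maximal, and put $V:=V_j$. Partition the boundary of $E_j$ in $V$ as in (T1). Suppose that all pieces of codimension one lie in hyperplanes of $V$. The remaining pieces have codimension at least two, so they do not disconnect the open cells of this arrangement. Then $E_j$, being the closure of an open subset of $V$, is a union of closed cells, contrary to its choice. Hence the boundary contains a connected tame analytic hypersurface $W$ of $V$ with $\aff W=V$.

An affine subspace not containing $V$ meets $W$ in a nowhere dense set. By (T2), so does the closure of $({\rm bd}_VP_k)\setminus W$ whenever $V_k=V$. We can therefore choose $\ox\in W$ and a neighborhood of it, to which we now restrict all sets, such that:
\begin{itemize}
\item[(a)] every $V_k$ meeting the neighborhood contains $V$;
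\item[(b)] every $E_k$ meeting it with $V_k\ne V$ contains $V$;
\item[(c)] $W$ is connected and divides $V$ into two connected open sides $W^+$ and $W^-$, and each $P_k$ with $V_k=V$ either contains or misses each side.
\end{itemize}
For (b), note that such an $E_k$ is a finite union of polyhedra by the maximality of $\dim V$, and take $\ox$ off those defining hyperplanes that do not contain $V$. Since $\ox$ is a boundary point of $E_j$, exactly one side, say $W^+$, lies in $P_j$. We make two observations.

First, it is impossible that $\dim\partial h(x)\ge n-\dim W$ for all $x\in W$ near $\ox$. Otherwise the part of $\Gamma$ over $W$ has dimension $n$, so by Lemma \ref{active}(i) it contains a nonempty open subset of some $\Gamma_M$. Then $W$ contains an open subset of the flat stratum $M$, contrary to (a).

Second, suppose that a side lies in $P_i$ with $V_i=V$, and let $E_k$ be as in (b). Then $q_k-q_i$ is a positive constant on $V$. Indeed, it is constant by \eqref{const} and nonnegative by \eqref{min}. A point $x$ of that side is a limit of points of $P_k\setminus V$, along which $h$ tends to $q_k(x)$. As $x\in P_i$, this limit cannot equal $h(x)=q_i(x)$.

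Now suppose that $W^-$ lies in no $P_i$ with $V_i=V$. By \eqref{min} and the second observation, near $(\ox,h(\ox))$ the graph of $h$ is that of $q_j$ over $W^+\cup W$. For $x\in W$, the set $\partial h(x)$ then contains $\nabla q_j(x)+V^\perp+\R_+\nu(x)$, where $\nu(x)$ is the outer normal of $W^+$ in $V$. This contradicts the first observation. So $W^-\subseteq P_i$ for some $i\ne j$ with $V_i=V$.

By \eqref{const}, $p:=q_i-q_j$ is constant on $W$. If the constant were nonzero, the same contradiction would arise on the side with the lower values. Hence $p=0$ on $W$, and $p$ is nonconstant on $V$ because $i\neq j$. The second observation, applied to both sides, now excludes every $E_k$ as in (b). Thus $\dom h=V$ near $\ox$, with $h=q_j$ on $W^+\cup W$ and $h=q_j+p$ on $W^-\cup W$.

The critical points of $p$ lie in a proper affine subspace of $V$, and $W$ is curved. After moving $\ox$ in $W$, we may assume that $\nabla_Vp(\ox)\ne0$ and that the Hessian form of $p$ is nonzero on $T_{\ox}W$. Then $h-q_j$ equals $\max\{0,p\}$ or $\min\{0,p\}$ on $V$ near $\ox$. The first observation excludes the maximum. Finally, some $u\in T_{\ox}W$ satisfies $p(\ox+tu)=\pm t^2$. Exchanging $i$ and $j$ replaces $p$ by $-p$, so we obtain a curved concave crease.
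\end{proof}

\begin{theorem}\label{robinson}
Let $h$ be a proper lsc tame function with $\gph\partial h$ closed. The following are equivalent:
\begin{itemize}
\item[(i)] $\partial(q+h)$ is subregular relative to the critical set for every quadratic $q$;
\item[(ii)] $q+h$ is a KL function of exponent $1/2$ for every quadratic $q$, and $h$ has no curved concave crease;
\item[(iii)] $\partial h$ is polyhedral.
\end{itemize}
The condition on creases is automatic if $\partial h=\widehat\partial h$, in particular if $h$ is uniformly prox-regular in the sense of \cite[Definition 2.5]{PL}.
\end{theorem}
\begin{proof}
Proposition \ref{dich} gives (ii)$\Rightarrow$(iii), and Robinson's theorem gives (iii)$\Rightarrow$(i). At a crease we have $\widehat\partial h(\ox)=\emptyset\ne\partial h(\ox)$, which proves the last assertion. By Theorem \ref{main}, it remains to show that a crease contradicts (i).

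In the notation of Definition \ref{crease}, let $L:=\ox+\R u$, $D:=\dist^2(\cdot,L)$ and $q:=D-g$. Near $\ox$ we have $f:=q+h=D+\min\{0,p\}+\delta_V$. Modulo $V^\perp$, the subgradients of $f$ at $x\in V$ are $\nabla D(x)$ if $p(x)\ge0$, and $\nabla D(x)+\nabla_Vp(x)$ if $p(x)\le0$. The latter vector is nonzero near $\ox$, and $p<0$ on $L\setminus\{\ox\}$. So $\ox$ is an isolated critical point.

Take $w$ parallel to $V$ with $\langle\nabla_Vp(\ox),w\rangle=2$, and set $x(t):=\ox+tu+t^2w$. Then $p(x(t))=t^2+O(t^3)>0$ for small $t\neq0$, so $\dist(0,\partial f(x(t)))=O(t^2)$. Since $\dist(x(t),\crit f)$ has order $|t|$, the subregularity fails.
\end{proof}

\begin{remark}
The function $h(x)=\min\{0,x_2-x_1^2\}$ on $\R^2$ satisfies Theorem \ref{main}(iv) and has a curved concave crease at the origin. Hence the two properties do define different classes of functions.
\end{remark}

For a convex $h$, put $\mathcal R(x):={\rm prox}_h(x-\nabla q(x))-x$. The \emph{Luo-Tseng error bound} for $f=q+h$ requires, for each real $\zeta\ge\inf f$, constants $\epsilon,\kappa>0$ such that $\dist(x,\crit f)\le\kappa\|\mathcal R(x)\|$ whenever $f(x)\le\zeta$ and $\|\mathcal R(x)\|<\epsilon$.

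\begin{corollary}
For a proper lsc tame convex function $h$, each of the statements in Theorems \ref{main} and \ref{robinson} is equivalent to each of the following:
\begin{itemize}
\item[(i)] $h$ is piecewise linear-quadratic;
\item[(ii)] the Luo-Tseng error bound holds for every quadratic $q$ with $\crit(q+h)\ne\emptyset$.
\end{itemize}
\end{corollary}
\begin{proof}
Here $\Gamma$ is closed and $\partial h=\widehat\partial h$, so the statements of the two theorems are equivalent. By \cite[Proposition 12.30]{RW}, (i) holds if and only if $\partial h$ is polyhedral. In that case $\mathcal R$ is polyhedral, and Robinson's theorem gives (ii).

Conversely, assume (ii) and let $\ox\in\crit f$. If $x$ is close to $\ox$ and $\dist(0,\partial f(x))<1$, the convexity of $h$ gives $f(x)\le f(\ox)+1$. Moreover, $\mathcal R$ is continuous, $\mathcal R(\ox)=0$, and $\|\mathcal R(x)\|\le\dist(0,\partial f(x))$ since ${\rm prox}_h$ is nonexpansive. So $\partial f$ is subregular at $\ox$.
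\end{proof}

\subsection{The case that $h$ is an indicator function}\label{sec33}

For constraint sets the gap above $1/2$ is wider, and convex objectives suffice to detect it.

\begin{theorem}\label{sets}
For a nonempty closed tame set $C\subseteq\R^n$, exactly one of the following holds.
\begin{itemize}
\item[(i)] $C$ is a finite union of polyhedra. For every quadratic $q$, the function $q+\delta_C$ is a KL function of exponent $1/2$, and its subdifferential is subregular relative to the critical set.
\item[(ii)] For some convex quadratic $q$, the function $q+\delta_C$ has a $4$-degenerate strict local minimizer. In particular, $\Theta(\delta_C)\ge3/4$.
\end{itemize}
\end{theorem}
\begin{proof}
The function $h=\delta_C$ has a closed subdifferential graph and no crease. If all active strata are flat, (i) follows from Proposition \ref{dich} and Theorem \ref{robinson}. The two alternatives clearly exclude each other.

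Let $M$ be a curved active stratum. Now $\Lambda_M$ is the normal bundle of $M$, and the form $\langle v,\II(\cdot,\cdot)\rangle$ is nonzero for $(x,v)$ in a dense open subset of it. So we can choose $(\ox,\ov)\in\Gamma_M$ with $\ov\in\partial^Ph(\ox)$, and a section $\gamma$ at $\ox$ with $u:=\gamma'(0)$, such that
\[
 \langle\ov,\gamma(s)-\ox\rangle=b_2s^2+b_3s^3+O(s^4),\qquad b_2=\tfrac12\langle\ov,\II(u,u)\rangle\ne0 .
\]

Suppose that $b_2>0$. Since $\gamma'(0)$ and $\gamma''(0)$ are independent, there are linear forms $\ell_1,\ell_2$ in $x-\ox$ with $\ell_i(\gamma(s))=s^i+O(s^3)$. Put
\[
 q_0:=-\langle\ov,x-\ox\rangle+b_2\ell_1^2+b_3\ell_1\ell_2+K\ell_2^2 .
\]
For large $K$, its quadratic part is positive definite in $(\ell_1,\ell_2)$, and $q_0(\gamma(s))=\alpha s^4+O(s^5)$ with $\alpha>0$. Apply Lemma \ref{lift} with $m=4$, $p_2=\ell_1^2$ and $p_3=\ell_1\ell_2$. The resulting $q$ is convex because $a_2,a_3$ are small.

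Suppose that $b_2<0$. Let $L:=\ox+\R u$, $q:=\dist^2(\cdot,L)$ and $f:=q+\delta_C$. For large $K$, the restriction of $Kq-\langle\ov,\cdot-\ox\rangle$ to $M$ has zero gradient and positive definite Hessian at $\ox$. By Lemma \ref{active}(iv), $\ox$ is a strict local minimizer of this quadratic on $C$. The quadratic vanishes on $L$, so $\ox$ is isolated in $C\cap L$. Hence $\ox$ is a strict local minimizer of $f\ge0$. It is an isolated critical point, because $f$ is continuous on $C$ and has finitely many critical values.

We have $f(\gamma(s))=O(s^4)$. Fix $\beta\in(\frac14,1]$. Ekeland's principle applied to $f^\beta$ gives, for small $s>0$, a point $x_s\in C$ with $\|x_s-\gamma(s)\|\le\frac12\|\gamma(s)-\ox\|$ and $\dist(0,\partial(f^\beta)(x_s))=O(s^{4\beta-1})$. Since $\|x_s-\ox\|$ has order $s$, we have $f(x_s)>0$, and therefore
\[
 f(x_s)^{\beta-1}\dist(0,\partial f(x_s))=O(s^{4\beta-1})\to0 .
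\]
This excludes every exponent $1-\beta<3/4$, and the choice $\beta=1$ excludes subregularity.
\end{proof}

The value $3/4$ is rigid as well. A \emph{quadric} of an affine space $V$ is the zero set of a nonzero quadratic on $V$. An \emph{ellipsoid} is an injective affine image of a Euclidean sphere or ball.

\begin{theorem}\label{ellipsoid}
Let $C\subseteq\R^n$ be a nonempty closed tame set.
\begin{itemize}
\item[(i)] If $\Theta(\delta_C)<4/5$, then each curved active stratum $M$ is a hypersurface of $\aff M$ contained in a quadric.
\item[(ii)] Let $C$ be a compact connected analytic manifold of positive dimension, or a convex body with analytic boundary and $n\ge2$. Then $\Theta(\delta_C)=3/4$ if $C$ is an ellipsoid, and $\Theta(\delta_C)\ge4/5$ otherwise.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By Proposition \ref{lower}(i), $c(M)=1$. Suppose that $M$ lies in no quadric of $V=\aff M$. Then no nonempty open subset of $M$ does. Apply Lemma \ref{conic} of the Appendix to a connected open subset of the projection of $\Gamma_M$. It gives a plane $\Pi\subseteq V$ and an arc $\gamma$ of $M\cap\Pi$ in that projection, along which $\Pi$ is transversal to $M$, which has nonzero curvature and lies in no conic.

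The six monomials of degree at most two on $\Pi$ are linearly independent analytic functions on $\gamma$. So their Wronskian is nonzero at some point $\ox=\gamma(0)$, and some quadratic $g$ on $\Pi$ satisfies $g(\gamma(s))=s^5+O(s^6)$. As the curvature is nonzero, the vanishing orders along $\gamma$ of the nonzero quadratic forms in $x-\ox$ on $\Pi$ are exactly $2$, $3$ and $4$. Hence the linear part of $g$ at $\ox$ is nonzero. It annihilates $\gamma'(0)$.

Choose $\ov\notin V^\perp$ with $(\ox,\ov)\in\Gamma_M$. By transversality, $\langle\ov,\cdot-\ox\rangle$ is nonzero on $\Pi$, and $\ov\perp\gamma'(0)$. So, for some $\tau\ne0$, the linear part of $\tau g$ is $-\langle\ov,\cdot-\ox\rangle$ on $\Pi$. Extend $\tau g$ to a quadratic $q_0$ on $\R^n$ with $\nabla q_0(\ox)=-\ov$. After replacing $s$ by $-s$ if $\tau<0$, Lemma \ref{lift} with $m=5$ gives $\Theta(\delta_C)\ge4/5$, a contradiction.

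(ii) Let $N$ be $C$ in the first case and its boundary in the second, and take the strata compatible with $N$. Some stratum $M$ is open in $N$. It is active by Lemma \ref{active}(i), and curved because $N$ is compact. So $\Theta(\delta_C)\ge3/4$.

If $\Theta(\delta_C)<4/5$, then by (i) and the identity theorem $N$ is a compact hypersurface of $V=\aff N$ on which a nonzero quadratic $p$ vanishes. After a change of sign, $p$ has a negative local minimum at a point $o$ of the bounded component of $V\setminus N$. Every ray of $V$ from $o$ meets $N$. Hence the Hessian of $p$ is positive definite and $N=p^{-1}(0)$, so $C$ is an ellipsoid.

Conversely, every quadratic restricted to a sphere has KL exponent $3/4$ at every point; see \cite{GLCY} or \cite[Theorem 3.1]{CPQ}. The same follows for the ball, using \eqref{proj} at boundary points and the exponent $1/2$ of $q$ at interior points. KL exponents are invariant under injective affine maps, so ellipsoids have $\Theta=3/4$.
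\end{proof}

\begin{remark}\label{scope}
The gap $(\frac12,\frac34)$ holds for all closed tame sets. The gap $(\frac34,\frac45)$ mentioned in the introduction is asserted only for the sets in Theorem \ref{ellipsoid}(ii). For other sets we prove the necessary condition in part (i).
\end{remark}

\section{Application of main results}

We first apply the results to common regularizers and constraints. We then show that the thresholds are sharp and that tameness cannot be dropped.

\begin{example}
Consider $\sum_i|x_i|^p$ with $0<p<1$, the penalty $\sum_i\log(1+|x_i|)$, and the $\ell_p$-norm with $1<p<\infty$ and $n\ge2$. Each is tame, and is analytic but not quadratic on the open positive orthant. Open strata are active, so by Proposition \ref{lower}(ii) each loses both kinds of regularity after adding a suitable quadratic. In contrast, for $p\in[1,2]$ the $\ell_p$-norm keeps them under all linear perturbations (see Lemma 1 in the Appendix of \cite{PL}).
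\end{example}

\begin{example}
The zero-norm constraint sets in \cite[Section 4]{PL} are finite unions of polyhedra. Their matrix analogue $C=\{X\in\R^{a\times b}\ |\ {\rm rank}\,X\le r\}$, with $1\le r<\min\{a,b\}$, behaves differently. The matrices of rank $r$ form a connected analytic manifold of codimension $(a-r)(b-r)$, which is open in $C$ and affinely spans $\R^{a\times b}$. Proposition \ref{lower}(i) gives
\[
 \Theta(\delta_C)\ge1-\frac1{2(a-r)(b-r)+2}.
\]
Similarly, the Stiefel manifold $S=\{X\in\R^{a\times b}\ |\ X^{\mathsf T}X=I\}$ with $a>b$ has $c(S)=b(b+1)/2$, so $\Theta(\delta_S)\ge1-\frac1{b(b+1)+2}$. Both bounds arise at strict local minimizers. For $b\ge2$, neither the exponent $3/4$ of the sphere nor the exponent $1/2$ proved in \cite{LWS} for special homogeneous objectives extends to all quadratics.
\end{example}

\begin{example}
On an analytic curve, an analytic function $g$ for which $g-g(\ox)$ vanishes to order at most $m$ has KL exponent $1-1/m$ at $\ox$. Together with the lower bounds above, this gives three exact values.
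\begin{itemize}
\item[(i)] For $h(t)=t^3$ on $\R$, $\Theta(h)=2/3$.
\item[(ii)] For $C=\{(t,t^2,\dots,t^{c+1})\ |\ t\in\R\}$ with $c\ge1$, quadratics restrict to polynomials of degree at most $2c+2$. So $\Theta(\delta_C)=1-\frac1{2c+2}$.
\item[(iii)] For $C=\{(t,e^t)\ |\ t\in\R\}$, quadratics restrict to the span of $1,t,t^2,e^t,te^t,e^{2t}$. This is the solution space of a linear differential equation of order six with constant coefficients, so its nonzero members vanish to order at most five. Since no arc of $C$ lies in a conic, $\Theta(\delta_C)=4/5$.
\end{itemize}
\end{example}

\begin{example}
Let $h$ be the even convex function on $\R$ with $h(0)=0$ and $h'=2^{-k}$ on $(4^{-k-1},4^{-k})$ for $k\in\mathbb Z$. It is not tame, and $\gph\partial h$ lies in no finite union of lines. Near any nonzero point $h$ is piecewise linear, so both kinds of regularity hold there for every $f=q+h$. If $0\in\crit f$, then $q'(0)=0$, and near $0$
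\[
 \dist(0,\partial f(x))\ge\tfrac12|x|^{1/2},\qquad f(x)-f(0)=O(|x|^{3/2}).
\]
So both hold at $0$ as well. Thus Theorems \ref{main} and \ref{robinson} fail without tameness, even for convex functions.
\end{example}

\section{Conclusions}

For a tame lsc function, we have characterized when all quadratic perturbations have KL exponent $1/2$ and, for a closed subdifferential graph, when they all have subregular subdifferentials. In this class, the piecewise quadratic structure behind the theorems of Robinson, Luo and Tseng, and Li and Pong is necessary. For any other regularizer or constraint, a guarantee of either kind must restrict the loss or the critical point. The lower bounds are sharp in general, but we have not determined the exact worst-case exponents of rank and Stiefel constraints.

\bigskip
\noindent{\bf Appendix}

\medskip
The two lemmas below are local analytic versions of classical facts of projective geometry. A general curve section of a variety spanning its ambient space spans the cutting subspace, and a hypersurface whose plane sections are conics is a quadric.

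\begin{alemma}\label{twist}
Let $M$ be a connected analytic manifold of dimension $d$ with $c=c(M)\ge1$. At every point of a dense open subset of $M$ there is a section $\gamma$ with $\gamma'(0),\dots,\gamma^{(c+1)}(0)$ linearly independent.
\end{alemma}
\begin{proof}
Let $U\subseteq M$ be open and analytically diffeomorphic to $\R^d$. Call an analytic arc $\sigma$ in $U$ \emph{$k$-free at $s$} if $\sigma''(s),\dots,\sigma^{(k)}(s)$ are linearly independent modulo $T_{\sigma(s)}M$. Let $k$ be the largest integer for which such an arc exists. Then $k\le c+1$, and $k\ge2$ because $\II\not\equiv0$ on $U$. We show that $k=c+1$.

By polynomial interpolation in the chart, there is an analytic $\sigma:\R\to U$ that is $k$-free at $0$ and whose image affinely spans $\aff M$. For $s$ near $0$, put
\[
 E(s):=T_{\sigma(s)}M+{\rm span}\{\sigma''(s),\dots,\sigma^{(k)}(s)\}.
\]
This space has dimension $d+k-1$, and it contains $\sigma^{(k+1)}(s)$ by maximality.

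Fix $s$ and $w\in T_{\sigma(s)}M$. Write $M$ locally as $\{\sigma(s)+u+\psi(u)\}$, where $u$ is tangent, $\psi(u)$ is normal, $\psi(0)=0$ and $D\psi(0)=0$. Let $u(t)$ correspond to $\sigma(s+t)$. Since $k\ge2$, replacing $u(t)$ by $u(t)+t^kw$ changes $\psi(u(t))$ by
\[
 t^{k+1}\II(\sigma'(s),w)+O(t^{k+2}).
\]
The new arc is thus $k$-free with the same space $E(s)$, and maximality gives $\II(\sigma'(s),w)\in E(s)$. Consequently, the derivative of every tangent vector field along $\sigma$ lies in $E(s)$, as do the derivatives of $\sigma'',\dots,\sigma^{(k)}$. Hence $E(s)$ is constant. So $\sigma'(s)\in E(0)$ for small $s$, and by analyticity for all $s$. Therefore $d+k-1\ge\dim\aff M=d+c$, that is, $k=c+1$.

The points $\ox=\sigma(0)$ at which some arc is $(c+1)$-free form an open set, which is dense because $U$ was arbitrary. At such a point $\sigma'(0)\neq0$, since $\sigma''(0)$ is not tangent. So $B:={\rm span}\{\sigma'(0),\dots,\sigma^{(c+1)}(0)\}$ has dimension $c+1$ and meets $T_{\ox}M$ in $\R\sigma'(0)$. Choose an affine $z:\R^n\to\R^{d-1}$ that vanishes on $\ox+B$ and is a submersion on $M$ at $\ox$. Then $z(\sigma(s))=O(s^{c+2})$. Complete $z$ to coordinates on $M$ by a function that equals $s$ at $\sigma(s)$. The section $\gamma(s)=(s,0)$ satisfies $\gamma(s)-\sigma(s)=O(s^{c+2})$, as required.
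\end{proof}

\begin{alemma}\label{conic}
Let $U$ be a curved connected analytic hypersurface of an affine space $V$. Suppose that every arc of a transversal plane section of $U$ with nowhere vanishing curvature lies in a conic. Then $U$ lies in a quadric.
\end{alemma}
\begin{proof}
Since $\II\not\equiv0$, such an arc exists, in a plane $\Pi_0$ say. Take two close points $P,P'$ on it. The line $L$ through them is transversal to $U$ at both points, and the arc between them is a graph over $L$. Let $a,b$ be affine functions whose zero sets are the tangent hyperplanes of $U$ at $P$ and $P'$. Let $u:V\to\R^{\dim V-1}$ be an affine map with zero set $L$. The planes containing $L$ are $\Pi_e=u^{-1}(\R e)$ with $e\ne0$. Write $\Pi_0=\Pi_{e_0}$.

By the implicit function theorem, for $e$ near $e_0$ the transversal section $U\cap\Pi_e$ contains an arc $\gamma_e$ through $P$ and $P'$ with nonzero curvature. It lies in a conic $g=0$. On $\Pi_e$ write $u=te$ with $t$ affine. On $L$, both $g$ and the nonzero quadratic $ab$ vanish at $P$ and $P'$. So $g=\kappa ab+t\ell$, with $\kappa$ constant and $\ell$ affine.

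Along $\gamma_e$, at both $P$ and $P'$, the function $ab$ vanishes to order at least two and $t$ to order exactly one. Hence $\ell(P)=\ell(P')=0$, so $\ell$ is a multiple of $t$. Also $\kappa\neq0$, because $\gamma_e\not\subseteq L$. Thus $ab=\mu(e)t^2$ on $\gamma_e$ for some number $\mu(e)$.

Near $P$, the map $u$ is a coordinate system on $U$, in which $ab=A(u)$ with $A$ analytic. We have shown that $A(te)=\mu(e)t^2$ for small $t$ and all $e$ in an open set. All Taylor terms of $A$ of degree other than two therefore vanish. So $ab-A(u)$ is a quadratic on $V$, and it is nonzero on $L$. It vanishes on $U$ near $P$, and hence on all of $U$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007), 556--572.
\bibitem{CPQ} Y. Chen, S. Pan and A. Qi, Explicit KL exponents for PLQ functions on the sphere, arXiv:2611.32392, 2026.
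\bibitem{vdD} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.
\bibitem{vdDM} L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, Israel J. Math. 85 (1994), 19--56.
\bibitem{DIL12} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, The dimension of semialgebraic subdifferential graphs, Nonlinear Anal. 75 (2012), 1231--1245.
\bibitem{DIL16} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513--534.
\bibitem{GLCY} B. Gao, X. Liu, X. Chen and Y. Yuan, On the {\L}ojasiewicz exponent of the quadratic sphere constrained optimization problem, arXiv:1611.08781, 2016.
\bibitem{JL} R. Jiang and X. Li, H\"olderian error bounds and Kurdyka-{\L}ojasiewicz inequality for the trust region subproblem, Math. Oper. Res. 47 (2022), 3025--3050.
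\bibitem{JO} C. Josz and W. Ouyang, Computing Kurdyka-{\L}ojasiewicz exponents via composition and symmetry, arXiv:2602.22553, 2026.
\bibitem{LP} G. Li and T. K. Pong, Calculus of the exponent of Kurdyka-{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods, Found. Comput. Math. 18 (2018), 1199--1232.
\bibitem{LMY} M. Li, K. Meng and X. Yang, Variational analysis of Kurdyka-{\L}ojasiewicz property, exponent and modulus, arXiv:2308.15760, 2023.
\bibitem{LWS} H. Liu, W. Wu and A. M.-C. So, Quadratic optimization with orthogonality constraints: explicit {\L}ojasiewicz exponent and linear convergence of line-search methods, arXiv:1510.01025, 2015.
\bibitem{LT} Z.-Q. Luo and P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, SIAM J. Optim. 2 (1992), 43--54.
\bibitem{PL} S. Pan and Y. Liu, Subregularity of subdifferential mappings relative to the critical set and KL property of exponent 1/2, arXiv:1812.00558, 2018.
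\bibitem{Rob} S. M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981), 206--214.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{ZS} Z. Zhou and A. M.-C. So, A unified approach to error bounds for structured convex optimization problems, Math. Program. 165 (2017), 689--728.
\bibitem{ZZS} Z. Zhou, Q. Zhang and A. M.-C. So, $\ell_{1,p}$-norm regularization: error bounds and convergence rate analysis of first-order methods, Proceedings of ICML, 2015.
\end{thebibliography}

\end{document}
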